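# On the effective number of constraints in quadratic maximization over ellipsoids with common center

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nemirovski, Roos and Terlaky proved that the semidefinite relaxation of maximizing $x^TAx$ over a bounded intersection of $m$ concentric ellipsoids in $\mathbf R^n$ is tight within the factor $2\ln(2m^2)$. We replace $m$ by a parameter $d$ that can stay bounded as $m$ and $n$ grow, and for $d\ge3$ we prove the factor
$$2\ln d-5\ln\ln d+O(1).$$
If the constraint forms are nonnegative combinations of the squares of $N$ linear forms and $A$ has $n_-$ negative eigenvalues, any $d\ge\min\{m,\,N-n+n_-\}$ is admissible. If $A\succeq0$ and the constraints act on disjoint groups of variables, it suffices that $d$ be admissible for each group separately. In the second case the bound is sharp up to an additive constant, and in the first up to $2\ln\ln\ln d+O(1)$. In the first case we also prove the explicit factor $2\ln(d+1)+2$.

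**Key words.** semidefinite relaxations – quadratic programming – Grothendieck inequality

## 1. Introduction

Given a symmetric $n\times n$ matrix $A$ and matrices $A_1,\dots,A_m\succeq0$ with $\sum_iA_i\succ0$, we study the problem
$$\max\{x^TAx \mid x^TA_ix\le1,\ i=1,\dots,m\}\tag{P}$$
and its relaxation
$$\max\{\mathrm{Tr}(AX)\mid \mathrm{Tr}(A_iX)\le1,\ i=1,\dots,m;\ X\succeq0\}.\tag{SDP}$$
We assume that $A$ has a positive eigenvalue, since otherwise both optimal values vanish. The theorem of Nemirovski, Roos and Terlaky [10] states that
$$\mathrm{Opt(SDP)}\le2\ln(2m\mu)\,\mathrm{Opt(P)},\qquad \mu=\min\{m,\max_i\mathrm{Rank}\,A_i\}.\tag{1}$$

Our aim is to replace $m$ in (1) by a smaller quantity, and to find the precise dependence on it. Let $N$ be the least number of linear forms such that every $x^TA_ix$ is a nonnegative combination of their squares. Then $n\le N\le\sum_i\mathrm{Rank}\,A_i$, and $N=n$ when the $A_i$ commute. (A related measure of the failure of simultaneous diagonalizability is studied in [16].) Let $n_-$ be the number of negative eigenvalues of $A$. We consider two conditions on a number $d$.

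**(I)** $\min\{m,\ N-n+n_-\}\le d$.

**(II)** $A\succeq0$, the variables are split into groups so that each constraint involves only one group, and $\min\{m_b,\ N_b-n_b\}\le d$ for every group $b$. Here $m_b,N_b,n_b$ are the values of $m,N,n$ for that group.

In (II) the number of groups is unrestricted, and the objective may couple all of them. We prove that if $d\ge3$ satisfies (I) or (II), then
$$\mathrm{Opt(SDP)}\le\big(2\ln d-5\ln\ln d+C\big)\,\mathrm{Opt(P)}\tag{2}$$
with an absolute constant $C$. Our $C$ is large, so we also prove, for every integer $d\ge0$ satisfying (I), that
$$\mathrm{Opt(SDP)}\le\big(2\ln(d+1)+2\big)\,\mathrm{Opt(P)}.\tag{3}$$

The closest earlier results are the following.

A) Juditsky and Nemirovski obtained the rank-free factor $3\ln(\sqrt3\,m)$ for the wider class of ellitopes; see [6, Proposition 4.6] and [5, Theorem 2.1]. Gaussian rounding with standard tail estimates gives $(2+o(1))\ln m$. Instances with ratio at least $0.55\ln m$ are constructed in [10].

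B) If $A\succeq0$ and the $A_i$ commute, the factor is $\pi/2$ (Nesterov [11, 12], Ye [18]). This is a form of the little Grothendieck theorem [14]. For indefinite $A$ the ratio can be of order $\ln n$ already on the cube [2], so the assumption $A\succeq0$ cannot be removed from (II).

C) Kislyakov [7] and Pisier [13] extended Grothendieck's theorem to spaces of continuous functions with reflexive annihilator. For $A\succeq0$ and rank-one constraints, the existence of a bound depending only on $m-n$ belongs to this theory, and the order $\ln(m-n)$ may well be obtainable from it. We know of no sharp constants there. Bounds independent of the number of groups are known for special products, such as products of orthogonal groups [3].

The bounds in A) grow with $m$, while B) ceases to apply after one extra constraint or one negative eigenvalue. Inequalities (2) and (3) cover the range between them:

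- For rank-one constraints, $m$ is replaced by $m$ minus the number of nonnegative eigenvalues of $A$.
- For a cube of any dimension cut by $j$ further symmetric slabs, $m$ is replaced by $j+n_-$. When $j+n_-=1$, Sect. 4 gives the factor $3.22$.
- For a convex objective on a direct product, $m$ is replaced by the largest number of constraints in one factor.

The choice $d=m$ is always allowed, so for large $m$ the factor in (2) is smaller than those in (1) and A) on every instance. Under (II) we prove a matching lower bound: the worst-case ratio in that class equals $2\ln d-5\ln\ln d+O(1)$. Under (I) alone, our two bounds differ by $2\ln\ln\ln d+O(1)$.

Section 2 derives (2) from a randomized rounding procedure. Section 3 contains the lower bounds, and Sect. 4 proves (3). Section 5 treats linear equations, ellitopes and linear terms in the objective.

## 2. Main result

Let $K$ be the feasible set of (P), and put $\|x\|_K=\max_i(x^TA_ix)^{1/2}$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\zeta$ for a standard normal variable. The letter $C$ denotes positive absolute constants that may change from line to line. In this section $A$ is scaled so that $\mathrm{Opt(SDP)}=1$.

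*Preprocessing.* The dual of (SDP) is $\min\{\sum_i\lambda_i\mid\lambda\ge0,\ \sum_i\lambda_iA_i\succeq A\}$. Both programs are strictly feasible, so they have optimal solutions $X$ and $\lambda$. With $H=\sum_i\lambda_iA_i$,
$$\sum_i\lambda_i=\mathrm{Tr}(HX)=\mathrm{Tr}(AX)=1,\qquad (H-A)X=0.\tag{4}$$
Set $S=0$ if $A\succeq0$, and $S=H-A$ otherwise. In both cases $S\succeq0$, $A+S\succeq0$ and $SX=0$.

*Rounding.* Given $t>0$, put $\kappa=(t+4)^{-1/2}$ and draw $g\sim\mathcal N(0,X)$. Return a solution $\hat x$, say the one of least norm, of the convex program
$$\Psi(g)=\max_{x\in K}\ \big(2\kappa\,g^THx-x^TSx\big).$$

Throughout, $d_t=10^{-11}t^{5/2}e^{t/2}$.

**Proposition 1.** *There are absolute constants $t_0,C$ with the following property. If $d$ satisfies* (I) *or* (II), *$t\ge t_0$ and $d+1\le d_t$, then*
$$\mathbf E\,\hat x^TA\hat x\ge\frac{\mathrm{Opt(SDP)}}{t+C}.$$

**Corollary 1.** *Inequality* (2) *holds for every $d\ge3$ satisfying* (I) *or* (II).

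*Proposition ⇒ Corollary.* Take $t=\lceil2\ln d-5\ln\ln d+C_1\rceil$ with a large absolute constant $C_1$. Then $t\ge\max\{t_0,\ln d\}$, and hence $d_t\ge10^{-11}e^{C_1/2}d\ge d+1$. Since $\hat x$ is feasible, (2) follows. □

Write $\alpha=t+C$. As $\hat x^TA\hat x\le1$, one run reaches the value $1/(\alpha+1)$ with probability at least $1/(\alpha^2+\alpha)$. Only $O(\ln 2m)$ integer values of $t$ need to be tried, so the procedure requires no knowledge of $N$ or of the groups.

*Proof of Proposition 1.* $1^0$. We first reduce the statement to the following lemma, in which the matrix $A$ plays no role.

**Lemma 1.** *Let $t\ge2$, and let $V$ be an $n\times n$ matrix with $\mathrm{Tr}(V^TA_iV)\le1$ for all $i$. Let $H=\sum_i\lambda_iA_i$ with $\lambda\ge0$, and put $\sigma=\sum_i\lambda_i$. Let $L\subset\mathbf R^n$ be a subspace with $\min\{m,N-\dim L\}+1\le d_t$. Then there are jointly distributed random vectors $\gamma\sim\mathcal N(0,I)$, $z\in L$ and $x\in z+\mathrm{Im}\,V$ such that*
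$$\|x\|_K^2\le t+4,\qquad \mathbf E\,x^THV\gamma\ge\mathrm{Tr}(V^THV)-\frac{C\sigma}t,\qquad \mathbf E\,z^THz\le\frac{C\sigma}t.\tag{5}$$

Almost surely $Sg=0$ and $Ag=Hg$. Expanding $(\hat x-\kappa g)^T(A+S)(\hat x-\kappa g)\ge0$ therefore gives
$$\hat x^TA\hat x\ge\Psi(g)-\kappa^2g^TAg.$$
It is enough to prove that $\mathbf E\,\Psi(g)\ge\kappa^2(2-C/t)$, for then $\mathbf E\,\hat x^TA\hat x\ge(1-C/t)/(t+4)$.

Under (I), apply Lemma 1 with $V=X^{1/2}$ and with $L$ spanned by the eigenvectors of $A$ with nonnegative eigenvalues. Realize $g$ as $V\gamma$. We have $\kappa x\in K$ and $x^TSx=z^TSz\le z^THz$. Substituting $\kappa x$ in the program defining $\Psi$ and using (4), (5), we get the required bound.

Under (II), $S=0$, the set $K$ is a product of sets $K_b$, and $H$ is block diagonal with blocks $H_b$. Thus
$$\Psi(g)=2\kappa\sum_b\max_{x_b\in K_b}g_b^TH_bx_b.$$
The expectation of the $b$-th maximum depends only on the law $\mathcal N(0,X_{bb})$ of $g_b$. By Lemma 1 with $V=X_{bb}^{1/2}$ and $L=\mathbf R^{n_b}$, it is at least $\kappa(\mathrm{Tr}(H_bX_{bb})-C\sigma_b/t)$, where $\sigma_b$ is the sum of the multipliers of the group. Summing over $b$ and using (4) gives the required bound again.

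The remaining steps prove Lemma 1.

$2^0$. We choose coordinates by a variant of Lewis' change of density [8].

**Lemma 2.** *Let $L\subset\mathbf R^n$ be a subspace, $k=N-\dim L$ and $\delta>0$. There are an injective $N\times n$ matrix $F$, diagonal matrices $D_i\succeq0$ and weights $w_i>0$ such that*
$$A_i=F^TD_iF,\qquad\sum_iw_iD_i=I,\qquad\sum_iw_i=k+\delta,\qquad\mathrm{Tr}(D_iQ)\le1,\tag{6}$$
*where $Q$ is the orthoprojector in $\mathbf R^N$ with kernel $FL$. In particular, $QD_iQ\preceq I$.*

*Proof.* Start with any representation $A_i=F^TD_iF$ by $N$ forms. The matrix $F$ is injective because $\sum_iA_i\succ0$, and $\sum_iD_i\succ0$ because $N$ is minimal. Let $M$ be a $k\times N$ matrix with kernel $FL$. For $w>0$ put $W=\sum_iw_iD_i$ and consider
$$\ln\det(MW^{-1}M^T)+\sum_iw_i-\frac\delta m\sum_i\ln w_i,$$
omitting the first term if $k=0$. The first term is at least $\mathrm{const}-k\ln\max_iw_i$. Hence the function tends to $+\infty$ at the boundary of the orthant and at infinity, and it has a minimizer. At the minimizer,
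$$\mathrm{Tr}(W^{-1}D_iQ)=1-\frac{\delta}{mw_i},\qquad\text{where } Q=W^{-1/2}M^T(MW^{-1}M^T)^{-1}MW^{-1/2}$$
($Q=0$ if $k=0$). Multiplying by $w_i$ and summing gives $k=\sum_iw_i-\delta$. Now replace $F$ by $W^{1/2}F$ and $D_i$ by $W^{-1}D_i$. □

$3^0$. The main construction is a Brownian motion whose coordinates freeze when they reach a threshold. Such walks come from discrepancy theory (Lovett and Meka [9]) and were used to round semidefinite programs in [1]. Here the number of frozen coordinates can be arbitrarily large, so we cannot give up one dimension for each of them. Instead we cancel their motion by a correction in $\mathrm{Ker}\,Q$, and give up a number of dimensions proportional to their total weight.

**Lemma 3.** *Let $t\ge2$, let $U$ be a matrix with rows $u_l^T$, $u_l\in\mathbf R^n$, and let $\Lambda\succeq0$ be $n\times n$. Let $Q$ be an orthoprojector in the target space of $U$. Put $a_l=|u_l|^2$ and $q_l=Q_{ll}$, and assume that $\sum_la_l\le d_t$ and $\sum_lq_l\le d_t$. Then there are random vectors $\gamma\sim\mathcal N(0,I_n)$, $\xi\in\mathbf R^n$, $\eta\in\mathrm{Ker}\,Q$ and $\Delta$ such that, for all $l$ and all $h\in\mathbf R^n$:*

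(a) $(u_l^T\xi+\eta_l-\Delta_l)^2\le ta_l+2(a_l+q_l)$ *and* $\mathbf E\,\Delta_l^2\le a_le^{-t}$;

(b) $\mathbf E\,\xi^T\Lambda\gamma\ge\mathrm{Tr}\,\Lambda$;

(c) $\mathbf E\,\eta_l^2+|\mathbf E\,\eta_lu_l^T\gamma|\le C(a_l+q_l)/t$;

(d) $\mathbf E\exp(h^T\xi)\le2\exp(|h|^2/2)$.

*Proof.* $3^0$.a) *The starting point.* We construct a pair $(\xi^0,\gamma^0)$ such that $\gamma^0\sim\mathcal N(0,I)$, the law of $\xi^0$ has density at most $2$ with respect to $\mathcal N(0,I)$, and
$$\mathbf E\,(\xi^0)^T\Lambda\gamma^0\ge\mathrm{Tr}\,\Lambda+\|\Lambda\|_F/144.\tag{7}$$
The surplus in (7) will pay for the dimensions lost during the walk.

Under the standard Gaussian measure, the function $f(x)=x^T\Lambda x-\mathrm{Tr}\,\Lambda$ satisfies $\mathbf Ef=0$, $\mathbf Ef^2=2\|\Lambda\|_F^2$ and $\mathbf Ef^4\le60\|\Lambda\|_F^4$. Hölder's inequality gives $\mathbf E|f|\ge\|\Lambda\|_F/3$. Let $\xi^0$ have the density $\varphi=1+(\mathrm{sign}f-\mathbf E\,\mathrm{sign}f)/12$ with respect to this measure. Then
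$$\mathbf E\,(\xi^0)^T\Lambda\xi^0\ge\mathrm{Tr}\,\Lambda+\|\Lambda\|_F/36,\qquad \mathbf E\,\varphi\ln\varphi\le\mathbf E(\varphi-1)^2\le1/144.$$
Talagrand's inequality [15] states that a vector with density $\varphi$ with respect to the standard Gaussian measure can be coupled with a standard Gaussian vector at mean squared distance at most $2\mathbf E\,\varphi\ln\varphi$. So we may take $\mathbf E|\xi^0-\gamma^0|^2\le1/72$. Now (7) follows from $\|\Lambda\|\le\|\Lambda\|_F$ and the identity $2x^T\Lambda y=x^T\Lambda x+y^T\Lambda y-(x-y)^T\Lambda(x-y)$.

$3^0$.b) *The directions of motion.* For every index set $J$ and every $\beta\in(0,1]$ there are an orthoprojector $\Pi$ in $\mathbf R^n$ and a matrix $Z$, with rows $Z_l^T$, such that
$$\begin{gathered}\mathrm{Tr}(I-\Pi)\le4\beta^{-2}\sum_{l\in J}(a_l+q_l),\qquad QZ=0,\\ Z_l=-\Pi u_l\quad(l\in J),\qquad|Z_l|\le\beta\sqrt{q_l}\quad(l\notin J).\end{gathered}\tag{8}$$

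To see this, let $P$ be the coordinate projector onto $J$. Let $E_1$ be spanned by the eigenvectors of $PQP$ with eigenvalues at most $1/2$; its codimension is at most $2\sum_Jq_l$. Let $E_2$ be spanned by the eigenvectors of $U^TPU$ with eigenvalues at most $\beta^2/4$; its codimension is at most $4\beta^{-2}\sum_Ja_l$. Let $\Pi$ project onto $\{h\in E_2\mid PUh\in E_1\}$. This gives the trace bound.

The matrix $PU\Pi$ has norm at most $\beta/2$ and range in $E_1$. Therefore the series $R=\sum_{j\ge0}(PQP)^jPU\Pi$ converges, and
$$\|R\|\le\beta,\qquad PR=R,\qquad R-PQR=PU\Pi.$$
Set $Z=(Q-I)R$. Then $QZ=0$ and $PZ=-PU\Pi$. For $l\notin J$, the $l$-th row of $Z$ equals that of $QR$, and so has norm at most $\beta\sqrt{q_l}$.

$3^0$.c) *The walk.* Let $\omega(s)$, $0\le s\le1/2$, be a standard Brownian motion in $\mathbf R^n$, independent of $(\xi^0,\gamma^0)$. Write $r=1/2-s$ for the remaining time, and put
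$$\beta(s)=(1+tr)^{-2},\qquad\rho_l^2=a_l+2(a_l+q_l)/t.$$
Define
$$\xi(0)=\xi^0/\sqrt2,\quad\eta(0)=0,\qquad d\xi=\Pi\,d\omega,\quad d\eta=Z\,d\omega,\qquad y=U\xi+\eta,$$
where $\Pi,Z$ are given by $3^0$.b) for $\beta(s)$ and
$$J(s)=\{l\mid\max_{s'\le s}|y_l(s')|\ge\sqrt t\,\rho_l\}.$$
For fixed $J$ the coefficients are step functions of $s$, and $J(s)$ changes only finitely many times. So the process is well defined, successively between these changes. By (8), $\eta(s)\in\mathrm{Ker}\,Q$, and $y_l$ stays constant once $l\in J(s)$.

We take $\xi=\xi(1/2)$, $\eta=\eta(1/2)$, $\gamma=\gamma^0/\sqrt2+\omega(1/2)$ and
$$\Delta_l=\mathrm{sign}(y_l(0))\,\big(|y_l(0)|-\sqrt t\,\rho_l\big)_+ .$$
Then $|y_l(1/2)-\Delta_l|\le\sqrt t\,\rho_l$. The density bound on $\xi^0$ gives $\mathbf E\Delta_l^2\le a_l\mathbf E(|\zeta|-\sqrt{2t})_+^2\le a_le^{-t}$. This proves (a).

Next, $\mathbf E\exp(h^T\xi(0))\le2\exp(|h|^2/4)$, and the martingale $h^T(\xi(s)-\xi(0))$ has quadratic variation at most $|h|^2/2$. This proves (d).

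$3^0$.d) *The probability of freezing.* Indices with $\rho_l=0$ have $a_l=q_l=0$ and $\eta_l=0$, and can be ignored. By (8), the quadratic variation of $y_l$ grows at rate at most $(\sqrt{a_l}+\beta\sqrt{q_l})^2\le a_l+2\beta(a_l+q_l)$. Since $t\ge2$ and $r\le1/2$,
$$\int_0^s\beta\le\frac1{t(1+tr)}\le\frac{1-r}t.$$
So the quadratic variation up to time $s$ is at most $v=(1-r)\rho_l^2-a_l/2$.

Condition on the starting point. By a time change and the reflection principle, the probability that $\max_{s'\le s}y_l(s')\ge\sqrt t\rho_l$ is at most twice the probability that $y_l(0)+\sqrt v\,\zeta\ge\sqrt t\rho_l$. The same holds for $-y_l$. The law of $y_l(0)$ is at most twice $\mathcal N(0,a_l/2)$, and hence
$$\mathrm{Prob}\{l\in J(s)\}\le8\,\mathrm{Prob}\Big\{\zeta\ge\sqrt{t/(1-r)}\Big\}\le4t^{-1/2}e^{-t/2}e^{-tr/2}=:p(s).\tag{9}$$

$3^0$.e) *Proof of* (b) *and* (c). By (8), (9) and the definition of $d_t$,
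$$\mathbf E\,\mathrm{Tr}(I-\Pi)\le32\cdot10^{-11}\,t^2(1+tr)^4e^{-tr/2}.$$
Also $\mathrm{Tr}(\Lambda(I-\Pi))\le\|\Lambda\|_F(\mathrm{Tr}(I-\Pi))^{1/2}$. Stochastic integrals have mean zero given the starting pair, so Itô's isometry and (7) yield
$$\begin{aligned}\mathbf E\,\xi^T\Lambda\gamma&=\tfrac12\mathbf E\,(\xi^0)^T\Lambda\gamma^0+\int_0^{1/2}\mathbf E\,\mathrm{Tr}(\Lambda\Pi)\,ds\\&\ge\mathrm{Tr}\,\Lambda+\|\Lambda\|_F\Big(\frac1{288}-\sqrt{32\cdot10^{-11}}\int_0^\infty(1+u)^2e^{-u/4}du\Big).\end{aligned}$$
The last integral equals $164$, so the bracket is positive. This proves (b). In the same way,
$$\mathbf E\,\eta_l^2\le\int_0^{1/2}(\beta^2q_l+pa_l)\,ds,\qquad|\mathbf E\,\eta_lu_l^T\gamma|\le\int_0^{1/2}(\beta\sqrt{a_lq_l}+pa_l)\,ds.$$
Both $\int\beta$ and $\int p$ are at most $C/t$, which proves (c). □

$4^0$. *Proof of Lemma 1.* It suffices to obtain (5) with its first inequality weakened to
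$$\mathbf E\big(\|x\|_K-\sqrt{t+4}\big)_+^2\le C/t^2.\tag{10}$$
Indeed, multiply $x$ and $z$ by $\min\{1,\sqrt{t+4}/\|x\|_K\}$. The first inequality in (5) then holds, and the third is preserved. Since $u^THu\le\sigma\|u\|_K^2$ for all $u$ and $\mathrm{Tr}(V^THV)\le\sigma$, the Cauchy–Schwarz inequality shows that $\mathbf E\,x^THV\gamma$ changes by at most $C\sigma/t$.

Put $\Lambda=V^THV$. There are two cases.

$4^0$.a) Suppose that $N-\dim L+1\le d_t$. Apply Lemma 2 with $\delta=1$, and put $U=FV$. By (6),
$$\sum_l(D_i)_{ll}a_l\le1,\qquad\sum_l(D_i)_{ll}q_l\le1.$$
Summing with the weights $w_i$ shows that Lemma 3 applies. Define $z\in L$ by $Fz=\eta-(I-Q)\Delta$, and let $x=V\xi+z$. Then
$$Fx=(U\xi+\eta-\Delta)+Q\Delta.$$
By (a) and $QD_iQ\preceq I$, we have $\|x\|_K\le\sqrt{t+4}+|\Delta|$. Since $\mathbf E|\Delta|^2\le d_te^{-t}$, (10) follows.

Let $D=\sum_i\lambda_iD_i$, so that $H=F^TDF$. By (c), both $\mathbf E\,\eta^TD\eta$ and $|\mathbf E\,\eta^TDU\gamma|$ are at most $C\sigma/t$. By (a),
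$$\mathbf E\,|D^{1/2}(I-Q)\Delta|^2\le2\sigma(1+d_t)e^{-t}\le C\sigma/t^2.$$
Therefore $\mathbf E\,z^THz$ and $|\mathbf E\,z^THV\gamma|$ are at most $C\sigma/t$. Together with (b), this gives the last two inequalities in (5).

$4^0$.b) Suppose that $m+1\le d_t$. Let $u_i$ be a unit eigenvector of $B_i=V^TA_iV$ for its largest eigenvalue. Apply Lemma 3 to these $m$ vectors with $Q=I$, so that $\eta=0$. Take $x=V\xi$ and $z=0$. By (b), only (10) needs proof.

Write $B_i=(1-\theta_i)u_iu_i^T+B_i'$, where $B_i'\succeq0$ and $B_i'u_i=0$. As $\mathrm{Tr}\,B_i\le1$, we have $\mathrm{Tr}\,B_i'\le\theta_i$ and $\|B_i'\|\le\mu_i:=\min\{\theta_i,1/2\}$. Set $G_i=(1-\theta_i)u_iu_i^T+B_i'/\mu_i$, or $G_i=B_i$ if $\theta_i=0$. Then
$$\|G_i\|\le1,\qquad\mathrm{Tr}\,G_i\le3,\qquad B_i=(1-\mu_i)(1-\theta_i)u_iu_i^T+\mu_iG_i.$$
Since $(1-\mu_i)(1-\theta_i)+\frac32\mu_i\le(1-\mu_i)^2+\frac32\mu_i\le1$, we get
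$$\xi^TB_i\xi\le\max\{(u_i^T\xi)^2,\ \tfrac23\xi^TG_i\xi\}.$$
By (a), $|u_i^T\xi|\le\sqrt{t+4}+|\Delta|$. Hence
$$\big(\|x\|_K-\sqrt{t+4}\big)_+^2\le|\Delta|^2+\sum_i\big(\tfrac23\xi^TG_i\xi-t\big)_+.$$
Averaging (d) over $h\sim\mathcal N(0,0.8\,G_i)$ gives
$$\mathbf E\exp(0.4\,\xi^TG_i\xi)\le2\det(I-0.8\,G_i)^{-1/2}\le2\cdot5^{3/2}.$$
So each term of the sum has expectation at most $Ce^{-0.6t}$, and the left side of (10) is at most $Cd_te^{-0.6t}\le C/t^2$. This proves Lemma 1 and Proposition 1. □

## 3. Sharpness of (2)

**Proposition 2.** *There is an absolute constant $C$ such that for every integer $d\ge16$:*

(i) *Some instance of* (P) *satisfying* (II), *with at most $d$ constraints per group, all of rank one, has*
$$\mathrm{Opt(SDP)}/\mathrm{Opt(P)}\ge2\ln d-5\ln\ln d-C.$$

(ii) *Some instance with $A=I$ and $N\le m\le d$ has*
$$\mathrm{Opt(SDP)}/\mathrm{Opt(P)}\ge2\ln d-5\ln\ln d-2\ln\ln\ln d-C.$$

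*Proof.* By adjusting $C$ we may assume that $d$ is large. Let $t$ be a large integer and $\nu=t^2$. Let $v_1,v_2,\dots$ be independent uniform unit vectors in $\mathbf R^\nu$.

For a unit vector $\theta$, the variable $\sqrt\nu\,\theta^Tv_1$ has density $c_\nu(1-u^2/\nu)^{(\nu-3)/2}$, where $c_\nu\to(2\pi)^{-1/2}$. On $[\sqrt t,\sqrt t+1/\sqrt t]$ this is at least $c_\nu\exp(-u^2/2-u^4/(2\nu))\ge e^{-t/2}/C$. Thus
$$p:=\mathrm{Prob}\{|\theta^Tv_1|\ge t^{-1/2}\}\ge t^{-1/2}e^{-t/2}/C.\tag{11}$$

$1^0$. *A polytope of small mean width.* Let $M=\lceil20\nu/p\rceil$, and let $h$ be the support function of
$$K_0=\{x\in[-1,1]^\nu\mid|v_i^Tx|\le1,\ i\le M\}.$$
Fix a unit vector $\theta$. Always $h(\theta)\le\sqrt\nu=t$. By Chernoff's bound, with probability at least $1-e^{-\nu}$ there are at least $10\nu$ indices $i\le M$ with $|\theta^Tv_i|\ge t^{-1/2}$. Take the first $10\nu$ of them, and change signs so that $\theta^Tv_i>0$. Conditionally on all the products $\theta^Tv_i$, the projections of these vectors onto $\theta^\perp$ have independent uniform directions.

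By Wendel's theorem [17], the convex hull of $j$ independent uniform directions in $\mathbf R^{\nu-1}$ misses the origin with probability $2^{1-j}\sum_{i=0}^{\nu-2}\binom{j-1}i$. For $j=10\nu$ this is at most $e^{-\nu}$, by Hoeffding's inequality. So with probability at least $1-2e^{-\nu}$, some convex combination of the $\pm v_i$ equals $a\theta$ with $a\ge t^{-1/2}$. In that event $h(\theta)\le\sqrt t$.

Averaging over $\theta$, we can fix a realization of $K_0$ for which
$$w:=\mathbf E_{\gamma\sim\mathcal N(0,I_\nu)}h(\gamma)\le t\big(\sqrt t+2te^{-\nu}\big),\qquad\text{so that}\qquad\nu^2/w^2\ge t-1.\tag{12}$$
By (11), $K_0$ is given by at most $Ct^{5/2}e^{t/2}$ constraints of the form $(v^Tx)^2\le1$ with $|v|=1$.

$2^0$. *Proof of* (i). We use the block version [3] of Grothendieck's example for the constant $\pi/2$. Let $U_1,\dots,U_\ell$ be independent, uniformly distributed $R\times\nu$ matrices with orthonormal columns. Consider the problem
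$$\max\Big\{R\,\Big|\frac1\ell\sum_{b=1}^\ell U_bx_b\Big|^2\ \Big|\ x_1,\dots,x_\ell\in K_0\Big\}.$$
The matrix $X$ with blocks $X_{bc}=U_b^TU_c$ is positive semidefinite and has $X_{bb}=I$, so it is feasible for (SDP). Its value is
$$R\,\Big\|\frac1\ell\sum_bU_bU_b^T\Big\|_F^2\ge\Big(\mathrm{Tr}\,\frac1\ell\sum_bU_bU_b^T\Big)^2=\nu^2.$$
On the other hand,
$$\mathrm{Opt(P)}^{1/2}=\max_{\theta\in\mathbf R^R,\,|\theta|=1}\ \frac1\ell\sum_bh(\sqrt R\,U_b^T\theta).$$
The summands are independent and identically distributed, bounded, and uniformly Lipschitz in $\theta$. So the law of large numbers holds uniformly on the sphere. As $\ell\to\infty$, the right side tends almost surely to $w\sqrt R/\mathbf E|\gamma_R|$, where $\gamma_R\sim\mathcal N(0,I_R)$. This tends to $w$ as $R\to\infty$.

By (12), some instance has ratio at least $t-2$. Taking the largest $t$ with $Ct^{5/2}e^{t/2}\le d$ proves (i).

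$3^0$. *Proof of* (ii). We use the covering example of [10] with a random covering. The unit sphere of $\mathbf R^\nu$ has a $t^{-3/2}$-net of size at most $(3t^{3/2})^\nu\le t^{2\nu}$. Let $m=\lceil3\nu\ln t/p\rceil$. By the union bound, there are $v_1,\dots,v_m$ such that $\max_i|\theta^Tv_i|\ge t^{-1/2}$ on the net. Then $\max_i|\theta^Tv_i|\ge t^{-1/2}(1-1/t)$ on the whole sphere.

For $A=I$ and $A_i=v_iv_i^T$ this gives $\mathrm{Opt(P)}\le t(1-1/t)^{-2}$, while $X=I$ gives $\mathrm{Opt(SDP)}\ge t^2$. The ratio is at least $t-2$, and $m\le Ct^{5/2}e^{t/2}\ln t$ by (11). Take the largest $t$ for which the last expression is at most $d$. □

## 4. Explicit constants

Under (I), a single truncation can replace the walk, at the price of a weaker second-order term. Truncation of Gaussian coordinates is a standard device for the cube; see, for example, [4]. We combine it with the projector of Lemma 2.

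For $\tau>0$ put
$$p_\tau=\mathrm{Prob}\{|\zeta|>\tau\},\qquad\psi_\tau(u)=\frac{\max\{-\tau,\min\{u,\tau\}\}}{1-p_\tau}.$$
Integration by parts gives $\mathbf E\,\zeta\psi_\tau(\zeta)=1$. Define
$$s_\tau=\max|\psi_\tau|=\frac\tau{1-p_\tau},\qquad\varepsilon_\tau^2=\mathbf E(\zeta-\psi_\tau(\zeta))^2=\frac{\mathbf E(|\zeta|-\tau)_+^2-p_\tau^2}{(1-p_\tau)^2}.$$

**Proposition 3.** *If an integer $d\ge0$ satisfies* (I), *then for every $\tau>0$*
$$\mathrm{Opt(SDP)}\le\big(s_\tau+\varepsilon_\tau\sqrt d\,\big)^2\,\mathrm{Opt(P)}.\tag{13}$$
*In particular,* (3) *holds.*

*Proof.* Let $L$ be spanned by the eigenvectors of $A$ with nonnegative eigenvalues, and let $\delta>0$. There are a representation $A_i=F^TD_iF$ with diagonal $D_i\succeq0$, an orthoprojector $Q$ and weights $w_j>0$ such that
$$\mathrm{Ker}\,Q\subset FL,\qquad QD_iQ\preceq W:=\sum_jw_jD_j,\qquad\sum_jw_j\le d+\delta.$$
If $N-\dim L\le d$, this is Lemma 2. If $m\le d$, take $Q=I$ and $w_j=1$.

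Let $X$ be feasible for (SDP), let $g\sim\mathcal N(0,X)$, and let $a_l$ be the variance of $(Fg)_l$. Put $y_l=\sqrt{a_l}\,\psi_\tau((Fg)_l/\sqrt{a_l})$, with $y_l=0$ if $a_l=0$, and let $\Delta=Fg-y$. Then $\mathbf E\Delta_l^2=\varepsilon_\tau^2a_l$. Each $\Delta_l$ is a centered function of $(Fg)_l$ that is uncorrelated with $(Fg)_l$. Since $g$ is Gaussian, $\mathbf E\,\Delta g^T=0$.

Define $z\in L$ by $Fz=-(I-Q)\Delta$, and let $x=g+z$. As $z$ is linear in $\Delta$,
$$\mathbf E\,x^TAx=\mathrm{Tr}(AX)+\mathbf E\,z^TAz\ge\mathrm{Tr}(AX).$$
Moreover, $Fx=y+Q\Delta$ and $\sum_l(D_i)_{ll}a_l\le1$. Hence
$$\|x\|_K\le s_\tau+(\Delta^TW\Delta)^{1/2},\qquad\mathbf E\,\Delta^TW\Delta\le\varepsilon_\tau^2(d+\delta).$$
Take expectations in $x^TAx\le\mathrm{Opt(P)}\|x\|_K^2$, apply Minkowski's inequality, and let $\delta\to0$. This gives (13).

To deduce (3), we choose $\tau$ according to $d$.

- For $d=0$, letting $\tau\to0$ recovers the factor $\pi/2$.
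- For $1\le d\le3$, use $s_1<1.465$ and $\varepsilon_1<0.328$. For $4\le d\le40$, use $s_{3/2}<1.732$ and $\varepsilon_{3/2}<0.193$. Substitution in (13) gives (3) in both ranges, and the factor $3.22$ for $d=1$.
- For $d>40$, take $\tau=\sqrt{2\ln d}>2.72$. Then $p_\tau\le0.3/d$ and
$$\mathbf E(|\zeta|-\tau)_+^2\le\frac{2e^{-\tau^2/2}}{\sqrt{2\pi}}\int_0^\infty u^2e^{-\tau u}du\le\frac{1.6}{d\tau^3}.$$
So the factor in (13) is at most $(2\ln d+1.7)(1+0.7/d)\le2\ln d+2$. □

## 5. Extensions

*Linear equations.* Add $j$ homogeneous equations $Mx=0$ to (P), and the condition $MX=0$ to (SDP). Restricting all forms to $\mathrm{Ker}\,M$ lowers $n$ by at most $j$, and increases neither $N$ nor $n_-$. Hence (2) and (3) hold with (I) replaced by
$$\min\{m,\ N-n+n_-+j\}\le d.$$
In particular, for a convex quadratic form on a central section of the cube of codimension $j$, the ratio is at most $2\ln(j+1)+2$ in every dimension. The bounds of [10, 12] for this problem grow like $\ln n$.

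*Ellitopes.* Replace the right-hand sides in (P) and (SDP) by a variable vector $c\in T$, where $T\subset\mathbf R^m_+$ is convex and compact and contains a strictly positive vector. By taking convex combinations with that vector, we see that the optimal value of the relaxation is approached by feasible pairs $(X,c)$ with $c>0$. For fixed $c>0$, dividing $A_i$ by $c_i$ affects neither (I) nor (II). So (2) and (3) remain valid under their respective assumptions.

*Linear terms.* For the objective $x^TAx+2b^Tx$, homogenize as in [10]: maximize $x^TAx+2x_0b^Tx$ under the additional constraint $x_0^2\le1$. The optimal value is unchanged, since one may take $x_0=\pm1$ and $K=-K$. The number $N-n$ does not increase, $m$ increases by one, and $n_-$ increases by at most one, by interlacing. Thus if $d$ satisfies (I) for the quadratic part, (2) and (3) hold for the relaxation of the homogenized problem with $d+1$ in place of $d$.

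## References

1. Abbasi-Zadeh, S., Bansal, N., Guruganesh, G., Nikolov, A., Schwartz, R., Singh, M. (2018): Sticky Brownian rounding and its applications to constraint satisfaction problems. arXiv:1812.07769
2. Alon, N., Makarychev, K., Makarychev, Y., Naor, A. (2006): Quadratic forms on graphs. Invent. Math. **163**, 499–522
3. Bandeira, A.S., Kennedy, C., Singer, A. (2016): Approximating the little Grothendieck problem over the orthogonal and unitary groups. Math. Program. **160**, 433–475
4. Charikar, M., Wirth, A. (2004): Maximizing quadratic programs: extending Grothendieck's inequality. Proc. 45th IEEE FOCS, 54–60
5. Juditsky, A., Kotsalis, G., Nemirovski, A. (2021): Tight computationally efficient approximation of matrix norms with applications. arXiv:2110.04389
6. Juditsky, A., Nemirovski, A. (2020): Statistical Inference via Convex Optimization. Princeton University Press
7. Kislyakov, S.V. (1976): On spaces with "small" annihilators. Zap. Nauchn. Sem. LOMI **65**, 192–195
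8. Lewis, D.R. (1978): Finite dimensional subspaces of $L_p$. Studia Math. **63**, 207–212
9. Lovett, S., Meka, R. (2015): Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. **44**, 1573–1582
10. Nemirovski, A., Roos, C., Terlaky, T. (1999): On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. **86**, 463–473
11. Nesterov, Yu. (1998): Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. **9**, 141–160
12. Nesterov, Yu. (1998): Global quadratic optimization via conic relaxation. CORE Discussion Paper, Université catholique de Louvain
13. Pisier, G. (1978): Une nouvelle classe d'espaces de Banach vérifiant le théorème de Grothendieck. Ann. Inst. Fourier **28**, 69–90
14. Pisier, G. (2012): Grothendieck's theorem, past and present. Bull. Amer. Math. Soc. **49**, 237–323
15. Talagrand, M. (1996): Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. **6**, 587–600
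16. Wang, A.L., Jiang, R. (2021): New notions of simultaneous diagonalizability of quadratic forms with applications to QCQPs. arXiv:2101.12141
17. Wendel, J.G. (1962): A problem in geometric probability. Math. Scand. **11**, 109–111
18. Ye, Y. (1999): Approximating quadratic programming with bound and quadratic constraints. Math. Program. **84**, 219–226
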